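# A Short Convergence Proof for Simulation-Based Policy Evaluation in Persistent Monitoring With Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the regularized least-squares iteration that Deng, Chen, and Belta use to evaluate a policy in a persistent monitoring problem. For a fixed policy and basis with an invertible least-squares matrix, they showed that the iterates converge almost surely, stay almost surely within $O(1/t)$ of the solution of the sampled equations, and are asymptotically normal. We derive all three results, under the same assumptions, from one elementary deterministic lemma. The lemma bounds the total residual of the sampled equations: an update shrinks it by a fixed factor, while a new sample adds only one term. The proof needs no spectral analysis, no matrix inversion formula, and no estimate of how fast the sampled solution moves. Its probabilistic inputs are the classical limit theorems for independent samples.**

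***Index Terms*—Approximate dynamic programming (ADP), Markov decision process (MDP), proximal iteration, rate of convergence, simulation-based method.**

## I. Introduction

Linear temporal logic can express missions in which a team of robots must repeat a task forever while obeying safety rules. In a stochastic environment, minimizing the time between repetitions leads to an average cost per cycle problem for an MDP [1]. This MDP records the states of the robots, the environment, and an automaton, so exact dynamic programming quickly becomes expensive.

Deng, Chen, and Belta [2] reduce the cost by approximating the Bellman equation in a low-dimensional basis. They estimate the resulting linear system by simulation and take one regularized least-squares step per sample. Their main theoretical result is the convergence theorem for this iteration [2, Props. 1–3]. Its proof begins with a spectral analysis of the limiting iteration and a perturbation argument for convergence. It then bounds the increments of the sampled solution by applying the Sherman–Morrison formula twice, solves a second error recursion, and invokes a limit theorem for temporal-difference methods.

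In this paper, we give a shorter proof of the whole theorem. As in [2], the policy and basis are fixed and the least-squares matrix is invertible. The idea is to follow one scalar, the norm of the *sum* of the sample residuals at the current iterate. Two inequalities show that it is bounded. The first compares the update with one other candidate in the minimization that defines it, and the second is the triangle inequality. This gives the $O(1/t)$ estimate directly, with no prior knowledge that the iterates converge or are even bounded. Convergence and asymptotic normality then follow in a few lines.

## II. Problem Formulation

### A. Least-Squares Policy Evaluation

We use the setting of [2, Sec. III] and omit the policy subscript. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm.

A fixed stationary policy induces a transition matrix $P$ and a cost vector $g$ on the states $\{1,\ldots,n\}$. A cycle ends at each visit to a set $Q_\psi$, whose indicator vector is $\chi$. The Bellman equation for the relative cost $h$ and the average cost per cycle $\lambda$, normalized by $\mathbf 1'h=0$, is

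$$
A\begin{bmatrix}h\\ \lambda\end{bmatrix}=b,\qquad
A:=\begin{bmatrix}I-P&P\chi\\ \mathbf 1'&0\end{bmatrix},\qquad
b:=\begin{bmatrix}g\\0\end{bmatrix}. \tag{1}
$$

The vector $P\chi$ is written $\mathbf 1-\overrightarrow P\mathbf 1$ in [2].

Let $\Phi$ be an $n\times m$ basis matrix with rows $\phi(i)'$, and let $\Psi:=\operatorname{diag}(\Phi,1)$. Minimizing $\|A\Psi r-b\|^2$ over $r\in\mathbb R^{m+1}$ leads to

$$
C:=\tfrac1n(A\Psi)'A\Psi,\qquad d:=\tfrac1n(A\Psi)'b,\qquad r^*:=C^{-1}d. \tag{2}
$$

*Assumption 1:* The matrix $C$ is invertible.

This condition is needed to define $r^*$, and it is used in [2, eq. (16) and App. B]. Appendix A gives a sufficient condition for it.

### B. Simulation and Iterative Update

At each step $k\ge0$, states $i_k$ and $\hat i_k$ are drawn independently and uniformly. Given these, $j_k$ and $\hat j_k$ are drawn independently from $P(i_k,\cdot)$. Different steps are independent. Define

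$$
u(i,j):=\begin{bmatrix}\phi(i)-\phi(j)\\ \chi(j)\end{bmatrix},\qquad
v(i):=\sqrt n\begin{bmatrix}\phi(i)\\0\end{bmatrix} \tag{3}
$$

and

$$
X_k:=u(i_k,j_k)u(i_k,\hat j_k)'+v(i_k)v(\hat i_k)',\qquad Y_k:=g(i_k)u(i_k,j_k). \tag{4}
$$

The factor $1-\overrightarrow P(i,j)/P(i,j)$ of [2] equals $\chi(j)$ on every possible transition. Hence, the estimates in [2, eq. (17)] are

$$
\bar C_t:=\frac1{t+1}\sum_{k=0}^tX_k,\qquad \bar d_t:=\frac1{t+1}\sum_{k=0}^tY_k. \tag{5}
$$

The pairs $(X_k,Y_k)$ are independent and identically distributed (i.i.d.), take finitely many values, and have mean $(C,d)$ (see Appendix A). By the strong law of large numbers, almost surely,

$$
\bar C_t\to C,\qquad \bar d_t\to d. \tag{6}
$$

The *sampled solution* is $\bar r_t:=\bar C_t^{-1}\bar d_t$. We set $\bar r_t:=0$ if $\bar C_t$ is singular. Under Assumption 1, this happens only finitely often on any path satisfying (6).

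Fix a scalar $\beta>0$, a symmetric matrix $\Sigma\succ0$, and a vector $\hat r_0$. Write $|x|:=(x'\Sigma^{-1}x)^{1/2}$ for the weighted norm. The iteration of [2] is

$$
\hat r_{t+1}:=\arg\min_r\left\{|\bar C_tr-\bar d_t|^2+\beta\|r-\hat r_t\|^2\right\}. \tag{7}
$$

The objective is a strongly convex quadratic. Its unique minimizer is the closed form in [2, eqs. (21), (22)]:

$$
\hat r_{t+1}=\hat r_t-(\bar C_t'\Sigma^{-1}\bar C_t+\beta I)^{-1}\bar C_t'\Sigma^{-1}(\bar C_t\hat r_t-\bar d_t). \tag{8}
$$

Our proof uses only (7).

*Problem 1:* Under Assumption 1, determine the limit of $\hat r_t$, the order of $\hat r_t-\bar r_t$, and the limiting distribution of $\sqrt t(\hat r_t-r^*)$.

## III. Total Residual Approach

In this section, we state a deterministic bound and use it to solve Problem 1. We then compare the argument with earlier ones.

### A. Bound on the Total Residual

Define the *total residual* of a vector $r$ at time $t$ by

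$$
f_t(r):=\Big|\sum_{k=0}^t(X_kr-Y_k)\Big|=(t+1)\,|\bar C_tr-\bar d_t|. \tag{9}
$$

For large $t$, it is comparable to $t\|r-\bar r_t\|$, which is the quantity we wish to bound. Its advantage is that passing from $t$ to $t+1$ merely appends a term to the sum, so two different sampled solutions never have to be compared. The following lemma is proved in Appendix B.

*Lemma 1:* Let $\{X_k\}$ and $\{Y_k\}$ be any bounded deterministic sequences of square matrices and vectors whose averages (5) converge, with $\lim_t\bar C_t$ invertible. Let $\hat r_t$ follow (7), with arbitrary $\beta>0$, $\Sigma\succ0$, and $\hat r_0$. Then, the sequences

$$
f_t(\hat r_t),\qquad t(\hat r_t-\bar r_t),\qquad t(\hat r_{t+1}-\bar r_t)
$$

are bounded.

The third sequence is included because [2] indexes the sampled solution in two ways (compare its equations (19) and (36)). The lemma covers both.

### B. Convergence Analysis

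We return to the random samples of Section II-B. Define

$$
w_k:=Y_k-X_kr^*,\qquad \Gamma:=\mathsf E[w_0w_0']. \tag{10}
$$

The next three statements are Propositions 1–3 of [2], with the covariance written out. Each holds for every $\beta>0$, $\Sigma\succ0$, and $\hat r_0$. They are deduced from Lemma 1 in Appendix C.

*Proposition 1:* Under Assumption 1, $\hat r_t\to r^*$ almost surely.

*Proposition 2:* Under Assumption 1, $\sup_t t\|\hat r_t-\bar r_t\|<\infty$ almost surely. The same is true with $\hat r_{t+1}$ in place of $\hat r_t$.

*Proposition 3:* Under Assumption 1, $\sqrt t(\hat r_t-r^*)$ converges in distribution to the possibly degenerate Gaussian law $\mathcal N(0,C^{-1}\Gamma C^{-1})$.

*Remark 1:* The proofs of Propositions 1 and 2 use only the boundedness of the samples and (6). They therefore apply to dependent sampling schemes with these properties. So does the proof of Proposition 3, provided that $(t+1)^{-1/2}\sum_{k\le t}w_k$ has a centered Gaussian limit, whose covariance then replaces $\Gamma$. If the basis comes from an independent preliminary simulation, as in [2, Algorithm 1], all three propositions hold conditionally on any realized basis satisfying Assumption 1.

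### C. Related Work

The iteration and the three propositions are due to Deng, Chen, and Belta [2]. The closest earlier analysis is that of Yu and Bertsekas [3], who obtained the corresponding $O(1/t)$ comparison and Gaussian limit for the LSPE and LSTD algorithms. Both papers treat the sampled solution as a moving target, combining a contraction property of the limiting iteration matrix with a separate bound on $\bar r_{t+1}-\bar r_t$. That bound can be obtained more quickly by subtracting consecutive sampled equations, as Korda, Prashanth, and Munos [4] do for regression. Here, the increment bound, the analysis of the iteration matrix, and the separate convergence argument are all replaced by the two scalar inequalities (13) and (14).

Devraj, Bušić, and Meyn [5] prove a related $O(1/t)$ coupling in root mean square, for idealized recursions that use the true mean matrix. They also record the standard representation of $\bar r_t-r^*$ used in Appendix C. Singular systems, which Assumption 1 excludes, are studied by Wang and Bertsekas [6].

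The ingredients of our proof have precedents. Testing a proximal minimization at a point between the current iterate and a solution is a familiar device in convex optimization; see Nesterov [7]. The residual of the normal equations is carried from one sample to the next in the adaptive filters of Zakharov, White, and Liu [8]. Daneshmand, Lucchi, and Hofmann [9] alternate a bound on optimization progress with a bound on the cost of enlarging the sample. Our contribution is to combine these ideas, through (9), into one pathwise argument for the theorem of [2].

## IV. Case Study

We illustrate the results on an example that can be computed by hand. Let $n=2$, $P=\frac12\mathbf 1\mathbf 1'$, $g=\mathbf 1$, $Q_\psi=\{2\}$, and $\Phi=(1,-1)'$. From (2),

$$
C=\operatorname{diag}(1,\tfrac14),\qquad d=(0,\tfrac12)',\qquad r^*=(0,2)'.
$$

The last entry of $r^*$ is the mean time between visits to state 2.

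Here, $w_k=(1-2\chi(\hat j_k))u(i_k,j_k)=\pm u(i_k,j_k)$. The vector $u(i_k,j_k)$ is uniform on $(0,0)'$, $(2,1)'$, $(-2,0)'$, and $(0,1)'$. Therefore,

$$
\Gamma=\begin{bmatrix}2&1/2\\1/2&1/2\end{bmatrix},\qquad
C^{-1}\Gamma C^{-1}=\begin{bmatrix}2&2\\2&8\end{bmatrix}.
$$

Thus, the error in the estimated cycle time, multiplied by $\sqrt t$, converges in distribution to $\mathcal N(0,8)$ for every choice of $\beta$, $\Sigma$, and $\hat r_0$.

## V. Conclusion

We reproved the convergence theorem of [2] by showing that the total residual of the sampled equations stays bounded. Almost-sure convergence, the $O(1/t)$ tracking estimate, and asymptotic normality follow from this bound and classical limit theorems. As in [2], the results concern the evaluation of a fixed policy with an invertible least-squares matrix. They do not address the outer policy improvement loop.

## Appendix A: Properties of the Model

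*Means of the samples:* Let $z_1',\ldots,z_{n+1}'$ be the rows of $A\Psi$. By (1) and (3),

$$
z_i=\sum_jP(i,j)u(i,j)\quad(i\le n),\qquad z_{n+1}=\sqrt n\,\mathsf E[v(i_k)].
$$

The states $j_k,\hat j_k$ are independent given $i_k$, and $i_k,\hat i_k$ are independent. Hence,

$$
\mathsf E[X_k]=\frac1n\sum_{i=1}^nz_iz_i'+\frac1nz_{n+1}z_{n+1}'=C,\qquad
\mathsf E[Y_k]=\frac1n\sum_{i=1}^ng(i)z_i=d.
$$

*A sufficient condition for Assumption 1 (not used in the proofs):* Suppose that $\Phi$ has independent columns and that $P$ has a single recurrent class, which meets $Q_\psi$. Let $\pi$ be the stationary distribution, and suppose that $(I-P)h+\lambda P\chi=0$ and $\mathbf 1'h=0$. Multiplying the first equation by $\pi'$ gives $\lambda\pi'\chi=0$, so $\lambda=0$. Then $h=Ph$, which forces $h$ to be constant and hence zero. Thus, $A$ is invertible, $A\Psi$ has independent columns, and $C\succ0$.

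## Appendix B: Proof of Lemma 1

Since $\bar C_t$ has an invertible limit, $\bar C_t^{-1}$ exists and is bounded for $t\ge t_0$, for some $t_0$. In particular, $\bar r_t$ is bounded. We take $t\ge t_0$ throughout. By the equivalence of norms, there is $c>0$ such that, for all such $t$ and all $r$,

$$
f_t(r)=(t+1)\,|\bar C_t(r-\bar r_t)|\ \ge\ c\,(t+1)\,\|r-\bar r_t\|. \tag{11}
$$

Since the samples and $\bar r_t$ are bounded, there is also $K<\infty$ such that

$$
|X_{t+1}r-Y_{t+1}|\le|X_{t+1}(r-\bar r_t)|+|X_{t+1}\bar r_t-Y_{t+1}|\le K\|r-\bar r_t\|+K. \tag{12}
$$

Put $a_t:=f_t(\hat r_t)$.

*1) Effect of an update:* By (7), $\hat r_{t+1}$ minimizes $f_t(r)^2+\beta(t+1)^2\|r-\hat r_t\|^2$. Compare it with the candidate

$$
r=\hat r_t+\theta(\bar r_t-\hat r_t),\qquad \theta:=\frac{c^2}{\beta+c^2}.
$$

By (11), this candidate satisfies $f_t(r)=(1-\theta)a_t$ and $(t+1)\|r-\hat r_t\|\le\theta a_t/c$. Hence,

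$$
f_t(\hat r_{t+1})\le\gamma a_t,\qquad
\gamma:=\sqrt{(1-\theta)^2+\frac{\beta\theta^2}{c^2}}=\sqrt{\frac{\beta}{\beta+c^2}}<1. \tag{13}
$$

*2) Effect of a new sample:* The triangle inequality in (9), followed by (12) and (11), gives, for every $r$,

$$
f_{t+1}(r)\le f_t(r)+|X_{t+1}r-Y_{t+1}|\le\Big(1+\frac{K}{c(t+1)}\Big)f_t(r)+K. \tag{14}
$$

Fix $\rho\in(\gamma,1)$. Taking $r=\hat r_{t+1}$ in (14) and using (13), we find $t_1\ge t_0$ such that

$$
a_{t+1}\le\rho a_t+K\qquad\text{for all }t\ge t_1.
$$

By induction, $a_t\le\max\{a_{t_1},K/(1-\rho)\}$ for $t\ge t_1$. Finally, by (11) and (13), both $(t+1)\|\hat r_t-\bar r_t\|$ and $(t+1)\|\hat r_{t+1}-\bar r_t\|$ are at most $a_t/c$. ■

## Appendix C: Proofs of Propositions 1–3

*Proof of Propositions 1 and 2:* Almost every sample path satisfies (6). On such a path, Lemma 1 gives Proposition 2. Since $\bar r_t\to C^{-1}d=r^*$ on the same path, Proposition 1 follows. ■

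For Proposition 3, we use two classical facts [10, Ch. 2], where $\Rightarrow$ denotes convergence in distribution.

1) *Central limit theorem:* If $w_0,w_1,\ldots$ are i.i.d. with mean zero and finite covariance $\Gamma$, then $Z_t:=(t+1)^{-1/2}\sum_{k=0}^tw_k\Rightarrow\mathcal N(0,\Gamma)$.
2) *Slutsky's lemma:* If $Z_t\Rightarrow Z$, and if $H_t\to H$ and $e_t\to0$ in probability for a constant matrix $H$, then $H_tZ_t+e_t\Rightarrow HZ$.

*Proof of Proposition 3:* The vectors $w_k$ in (10) are i.i.d. and bounded, with mean $d-Cr^*=0$. Thus,

$$
Z_t=\sqrt{t+1}\,(\bar d_t-\bar C_tr^*)\Rightarrow\mathcal N(0,\Gamma).
$$

Set $H_t:=\sqrt{t/(t+1)}\,\bar C_t^{-1}$ when the inverse exists, and $H_t:=0$ otherwise. By (6), $H_t\to C^{-1}$ almost surely. Define $e_t$ by

$$
\sqrt t\,(\hat r_t-r^*)=H_tZ_t+e_t. \tag{15}
$$

Whenever $\bar C_t$ is invertible, $H_tZ_t=\sqrt t(\bar r_t-r^*)$, so $e_t=\sqrt t(\hat r_t-\bar r_t)$. Proposition 2 therefore gives $e_t\to0$ almost surely. Since $C$ is symmetric, Slutsky's lemma applied to (15) yields the limit $\mathcal N(0,C^{-1}\Gamma C^{-1})$. ■
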